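# Decoupled Over-Approximation of Fluid Models near Equilibrium: A Quadratic Limit on Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachable set of an uncertain fluid model can be bounded by decoupling it into linear Kolmogorov equations and solving a fixed point problem. The outcome depends on the agent network chosen to represent the model. We determine, up to constant factors, how weakly damped an oscillation the best choice can handle when the nominal parameters are constant and the nominal solution tends to a positive equilibrium. Call the ratio of frequency to decay rate the quality factor. If the uncertainty excites an oscillation of quality factor above $10^4n^2$ in a state of an $n$-state network, then every decoupled bound on that state grows exponentially, until its size no longer depends on the size of the uncertainty. The exponent two is optimal. For sufficiently small uncertainty, any $d$-state model started at an exponentially stable positive equilibrium, with quality factors at most $q\ge1$, has an exact extension with $33d\sqrt q$ states or fewer whose bounds stay proportional to the uncertainty for all time. The quadratic order is also attained by mass-action networks. The classical limit for boxes and linear Markov chains is linear in $n$.

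## I. Introduction

Fluid models describe large populations of interacting agents by ordinary differential equations (ODEs). When their parameters vary in an unknown way, verification calls for bounds on all solutions at once. Tschaikowski [1] obtains such bounds by *decoupling*. The ODE is read as the Kolmogorov equation of one agent, and the concentrations in its transition rates are treated as further uncertainties. A fixed point iteration then looks for an error bound that reproduces itself. Since each step is solved by optimal control, [1] expects tight bounds, possibly tighter than those of differential inequalities.

A single bad example would say little about this method. The same ODE arises from infinitely many agent networks, because one may reroute transitions, add reactions that cancel, or add auxiliary states. These changes alter the decoupled equations, so a failure might only reflect a poor choice. We ask what the best choice achieves.

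*Contributions.* Throughout, the nominal parameters are constant, the nominal solution tends to a positive equilibrium, and $\delta$ bounds the uncertainty. The *quality factor* of an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$ is $|\operatorname{Im}\lambda|/|\operatorname{Re}\lambda|$. We prove the following.

a) No network with $n$ states gives bounds of order $\delta$ for all time if the uncertainty excites an oscillation of quality factor above $10^4n^2$ (Theorem 1). This rests on an eigenvalue inequality for positive systems under signed feedback (Theorem 2).

b) A $d$-state model started at an exponentially stable equilibrium, with quality factors at most $q\geq 1$, has an exact extension with at most $33d\sqrt q$ states that does give such bounds for small $\delta$ (Theorem 3). The added rates are analytic. For a family of instances of the SIRS model, the running example of [1], the least number of states is $\Theta(\sqrt q)$.

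c) There are $n$-state mass-action networks with quality factor of order $n^2$ on which, for small $\delta$, the bound on an oscillating state is within a factor two of its true maximal deviation (Theorem 4).

*Related work on oscillations and positivity.* The closest result is the theorem of Dmitriev and Dynkin [2], [3], which limits the quality factor of an $n$-state Markov chain to $\cot(\pi/n)$. It gives linear lower bounds on the size of invariant polytopes and positive realizations [4], [5]. Mazenc and Bernard [6] show that complex poles can defeat interval observers in all fixed linear coordinates. These results do not cover decoupling, which by b) and c) exceeds the linear limit. To first order, decoupling is a peak-to-peak small-gain test of the kind in [7]. We know of no earlier bound on what this test can certify around an arbitrary Markov chain.

We borrow several ideas. Taking powers of the phases of an eigenvector is classical for the peripheral spectrum of positive operators [8], and we use a quantitative version. Estimating resolvents by Blaschke products is a known technique [9], [10]. Redundant variables have been used to tighten differential inequalities [11]. A half-period delay under negative feedback is the odd-harmonic generator of repetitive control [12]. Finally, signed combinations of $N$ Erlang densities can have squared coefficient of variation of order $N^{-2}$, whereas phase-type laws cannot go below $1/N$ [13]. Battagliola and Peralta [14] prove this with the sharp constant, using Laguerre polynomials. Lemma 2 is a non-sharp variant of their result.

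*Paper outline.* Section II explains the argument on the SIRS model. Section III recalls decoupling. Section IV proves the lower bound, and Section V gives the constructions. Section VI discusses their scope, and Section VII concludes.

*Notation.* Inequalities, $|\cdot|$ and $\sin$ act entrywise. Scalars stand for multiples of the identity, $e_A$ is a unit vector, $\mathbf 1$ is the all-ones vector, and $\rho$ is the spectral radius. A matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if its eigenvalues have negative real parts. We write $\|\cdot\|_1$ for the $\ell^1$ and $L^1$ norms and $\hat g$ for the Laplace transform of a kernel $g$.

## II. The Argument in a Nutshell

Consider the SIRS model in which immunity is lost at rate $a=q^{-2}$, where $q\ge1$:
$$
\dot V_S=-V_SV_I+aV_R,\qquad \dot V_I=V_SV_I-(1+u)V_I,\qquad \dot V_R=(1+u)V_I-aV_R. \tag{1}
$$
We start it at the equilibrium $(1,a,1)$ and assume $|u(t)|\le\delta$. The linearized transfer function from $u$ to $V_I$ is
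$$
-\frac{a(s+2a)}{(s+a)^2+a}. \tag{2}
$$
Its poles are stable and have quality factor $q$. For small $\delta$, the true deviation is therefore $O(\delta)$ for all time.

***Problem to solve.*** Decoupling replaces the infection rate $V_I$ by $a+u_I$, where $u_I$ is a new uncertainty. To first order, the infected state responds to $u_I$ through the kernel $g$ with
$$
\hat g(s)=\frac{s+a}{s^2+(1+2a)s+2a+a^2}.
$$
A constant guess for $|u_I|$ comes back multiplied by $\|g\|_1$. This factor tends to $3/2$ as $q\to\infty$, so small guesses do not reproduce themselves. We want to know how many states a network needs to generate (1) without this defect. The next two paragraphs are informal.

***First step: oscillations have harmonics.*** Suppose a loop with $\|g\|_1\le1$ has the pole $-1/q+i$. Then $g(t)e^{-it}$ must have an almost constant phase. As $g$ is real, so must $g(t)e^{-ikt}$ for small odd $k$. The loop thus resonates at about $\sqrt q$ odd frequencies, and each resonance costs a state. The only escape is that the underlying Markov chain oscillates by itself, and the Dmitriev–Dynkin theorem limits this.

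***Second step: delays suffice.*** Conversely, let $g$ approximate a delay of half a period with a change of sign. Damping lowers the loop gain by about $1/q$. A relative spread of $1/N$ in the delay raises it by about $1/N^2$. Such a delay needs only $O(N)$ states, so $N$ of order $\sqrt q$ is enough.

## III. Technical Preliminaries

An *agent network* (AN) [1] has a set $\mathcal S$ of $n$ states, a parameter vector $\kappa$, and finitely many reactions. A reaction is a multiset of transitions $B\to C$ with a nonnegative rate function of $(V,\kappa)$. Rate functions are analytic, affine in $\kappa$, and vanish when a reactant is absent. The *flux* from $B$ to $C\ne B$ is the total rate at which this transition occurs, and $r_{B,C}$ is the flux divided by $V_B$. The fluid model is
$$
\dot V=F(V,\kappa)=R(V,\kappa)V,\qquad R=\sum_{B\to C}r_{B,C}\,(e_C-e_B)e_B^{\mathsf T}.
$$
Sums over $B\to C$ range over the transitions with $r_{B,C}\not\equiv0$. The corresponding vectors $e_C-e_B$ span a subspace $\mathcal H$.

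We let $\kappa=\hat\kappa+u_{\mathcal K}$ with $\hat\kappa$ constant. Each component of $u_{\mathcal K}$ is measurable and bounded in modulus by $\delta$, where $0<\delta<\min\{1,\min_\alpha\hat\kappa_\alpha\}$. The nominal solution $V^0$ is positive and is assumed to converge to an equilibrium $V^*>0$. The largest possible value of $|V_A(t)-V^0_A(t)|$ is denoted by $\mathcal E_A(t)$.

**Definition 1** ([1]). For a function $0\le\varepsilon<V^0$, let $\Phi_A(\varepsilon)(t)$ be the supremum of $|\pi_A(t)-V^0_A(t)|$ over the solutions of
$$
\dot\pi=R(V^0+u_{\mathcal S},\hat\kappa+u_{\mathcal K})\,\pi,\qquad \pi(0)=V^0(0),\qquad |u_{\mathcal S}|\le\varepsilon,\quad |u_{\mathcal K}|\le\delta\mathbf 1 .
$$

We call $\varepsilon$ a *certificate* on $[0,T]$ if $\Phi(\varepsilon)\le\varepsilon$ there. Certificates are the bounds on $\mathcal E$ that the method provides. An AN is *certifiable* if there is a $c$ such that, for all small $\delta$ and all $T$, it has a certificate on $[0,T]$ bounded by $c\delta$.

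The algorithm of [1] may replace $\Phi$ by a map $\Psi\ge\Phi$. There, nonlinear terms in the uncertainties become fresh uncertainties, and each transition receives its own copy of every uncertainty. For non-polynomial rates we take the nonlinear term to be the Taylor remainder. If $V^0\equiv V^*$ and $\varepsilon$ is constant, both maps range over rates $r_{B,C}(V^*,\hat\kappa)+\Delta_{B,C}(t)$ with
$$
|\Delta_{B,C}|\le\sum_{j\in\mathcal S}|\partial_jr_{B,C}|\,\varepsilon_j+\delta\sum_\alpha|\partial_\alpha r_{B,C}|+O\big((\|\varepsilon\|_1+\delta)^2\big). \tag{3}
$$
Here and below, derivatives are taken at the equilibrium. Our lower bound is for $\Phi$, and our constructions use only (3). All results therefore hold for both maps.

Put
$$
L=R(V^*,\hat\kappa),\qquad J=\partial_VF,\qquad D=\partial_\kappa F,\qquad K=J-L=\sum_{B\to C}V_B^*(e_C-e_B)\,\partial_Vr_{B,C}.
$$
The ODE determines $J$ and $D$. The splitting $J=L+K$ depends on the network.

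**Definition 2.** The equilibrium is *stable* if $J$ is Hurwitz on $\mathcal H$. A *mode* of a state $A$ is a pole of $e_A^{\mathsf T}(s-J)^{-1}D$. An *extension* of an AN started at $V^*$ is an AN with the same parameters and a superset of the states, started at a positive equilibrium, whose concentrations on $\mathcal S$ agree with the original ones under every uncertainty.

Rewriting the reactions without adding states is a special case of extension. Differentiating in the uncertainty shows that extensions preserve the modes of the original states.

The constructions use the following small-gain criterion. For $l,j\in\mathcal S$ let
$$
\bar\Gamma_{lj}=\sum_{B\to C}V_B^*\,|\partial_jr_{B,C}|\int_0^\infty\big|e_l^{\mathsf T}e^{Lt}(e_C-e_B)\big|\,dt .
$$
Define $\bar b_l$ in the same way, with $\sum_\alpha|\partial_\alpha r_{B,C}|$ in place of $|\partial_jr_{B,C}|$.

**Proposition 1.** *Let $V^0\equiv V^*$, let $L$ be Hurwitz on $\mathcal H$, and let $\rho(\bar\Gamma)<1$. Then $V^*$ is stable. For each $\eta>0$ and all small $\delta$, the constant*
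$$
\varepsilon=\delta(1-\bar\Gamma)^{-1}(\bar b+\eta\mathbf 1)
$$
*is a certificate on $[0,\infty)$, also for $\Psi$.*

*Proof.* The deviation $z=\pi-V^*$ lies in $\mathcal H$ and solves
$$
\dot z=Lz+\sum_{B\to C}\Delta_{B,C}\,(V_B^*+z_B)(e_C-e_B).
$$
By variation of constants, $s(t)=\sup_{[0,t]}\|z\|_1$ satisfies $s\le O(\delta)(1+s)$. Hence $z=O(\delta)$ uniformly in time. The same formula and (3) then give
$$
|z|\le\bar\Gamma\varepsilon+\delta\bar b+O(\delta^2)=\varepsilon-\delta\eta\mathbf 1+O(\delta^2)\le\varepsilon .
$$
If $Jx=\lambda x$ with $x$ in the complexification of $\mathcal H$ and $\operatorname{Re}\lambda\ge0$, then $x=\int_0^\infty e^{-\lambda t}e^{Lt}Kx\,dt$. Thus $|x|\le\bar\Gamma|x|$, which forces $x=0$. ∎

We also need the Dmitriev–Dynkin theorem [2], [3]. If a Metzler matrix of size $n\ge2$ has no eigenvalue with positive real part, then each of its eigenvalues $\mu$ satisfies
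$$
|\operatorname{Im}\mu|\le\cot(\pi/n)\,|\operatorname{Re}\mu|. \tag{4}
$$

## IV. Lower Bound

**Theorem 1.** *Consider an AN with $n$ states and constant nominal parameters whose nominal solution converges to a positive equilibrium. Let $\lambda$ be a mode of a state $A$, and let*
$$
0<\gamma<\operatorname{Re}\lambda+\frac{|\operatorname{Im}\lambda|}{10^4n^2}.
$$
*There are $c,t_*>0$, independent of $\delta$ and $T$, such that every certificate on $[0,T]$ satisfies*
$$
\varepsilon_A(t)\ge c\min\{\delta e^{\gamma t},1\}\qquad(t_*\le t\le T).
$$
*In particular, the AN is not certifiable if some mode has quality factor above $10^4n^2$.*

The bound thus reaches order one by time $O(\log(1/\delta))$, even when the true deviation is $O(\delta)$ forever. We prove the theorem in Section IV-B, after establishing the matrix inequality behind it.

### A. Eigenvalues under a Small-Gain Condition

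**Lemma 1.** *Let $X$ be Hurwitz with eigenvalues $\mu_1,\dots,\mu_n$. Suppose $\|e^{Xt}\|\le1$ for $t\ge0$, in the operator norm induced by some norm on $\mathbb C^n$. Then $\|(ik-X)^{-1}\|\le4b_X(k)$ for real $k$, where*
$$
b_X(k)=\sum_j\frac{|\operatorname{Re}\mu_j|}{|ik-\mu_j|^2}+\Big(\sum_j\frac1{|ik-\mu_j|^2}\Big)^{1/2}.
$$

*Proof.* Write $b=S_1+S_2$ for the two terms and put $a=1/(2b)$. The function
$$
\mathcal B(z)=\prod_j\frac{z-\mu_j}{z-2a+\bar\mu_j}
$$
has modulus one on $\operatorname{Re}z=a$, and $\mathcal B(X)=0$ by Cayley–Hamilton. Moreover,
$$
|\mathcal B(ik)|^{-2}=\prod_j\Big(1+\frac{4a|\operatorname{Re}\mu_j|+4a^2}{|ik-\mu_j|^2}\Big)\le\exp(4aS_1+4a^2S_2^2)\le e^2 .
$$
The function $f(z)=(1-\mathcal B(z)/\mathcal B(ik))/(ik-z)$ is rational, vanishes at infinity, and has its poles in $\operatorname{Re}z>2a$. Hence $f(z)=\int_0^\infty\phi(t)e^{zt}dt$ for $\operatorname{Re}z\le a$, with $\phi$ an exponential polynomial, and
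$$
(ik-X)^{-1}=f(X)=\int_0^\infty\phi(t)e^{Xt}dt .
$$
Plancherel's theorem on $\operatorname{Re}z=a$ gives $\int|\phi|^2e^{2at}dt\le(1+e)^2/(2a)$. By Cauchy–Schwarz, $\|\phi\|_1\le(1+e)/(2a)\le4b$. ∎

**Theorem 2.** *Let $L\in\mathbb R^{n\times n}$ be Metzler and Hurwitz, and let $K\in\mathbb R^{n\times n}$. If $\Gamma=\int_0^\infty|e^{Lt}K|\,dt$ has $\rho(\Gamma)\le1$, then every eigenvalue $\lambda$ of $J=L+K$ satisfies*
$$
|\operatorname{Im}\lambda|\le-10^4n^2\operatorname{Re}\lambda .
$$

*Proof.* By shrinking $K$ and using continuity of the spectrum, we may assume $\rho(\Gamma)<1$. Then $J$ is Hurwitz, as in Proposition 1. The row vector $w=\mathbf 1^{\mathsf T}(1-\Gamma)^{-1}$ is positive and satisfies $w\Gamma\le w$. After conjugating by $\operatorname{diag}(w)$, the column sums of $\Gamma$ are at most one.

Real eigenvalues need no further argument, so let $n\ge2$. Scaling $L$ and $K$ by a common positive factor leaves $\Gamma$ unchanged. We may thus take $\lambda=-\sigma+i$, and must show $10^4n^2\sigma\ge1$.

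*Step 1: a norm.* Put $\|x\|=\int_0^\infty\|e^{Lt}x\|_1dt$ on $\mathbb C^n$. Then
$$
\|e^{Lt}x\|=\int_t^\infty\|e^{Ls}x\|_1ds,\qquad \|Kx\|\le\|x\|_1,\qquad \|(i-L)^{-1}x\|_1\le\|x\|. \tag{5}
$$
So $e^{Lt}$ is a contraction. So is $e^{Jt}$, because as $h\downarrow0$,
$$
\|e^{Jh}x\|\le\|e^{Lh}x\|+h\|Kx\|+o(h)\le\|x\|+o(h).
$$

*Step 2: resolvents at odd frequencies.* Let $k$ range over the $2n$ numbers $1,3,\dots,4n-1$, and let $X$ be $L$ or $J$. Call a pair $(k,j)$ *close* if $|k-\operatorname{Im}\mu_j|<1$. Each $j$ lies in at most one close pair. The other values of $k$ have distances at least $1,3,5,\dots$ from $\operatorname{Im}\mu_j$ on either side. Summing over these values gives
$$
\sum_k\frac{|\operatorname{Re}\mu_j|}{|ik-\mu_j|^2}\le\frac\pi2,\qquad\sum_k\frac1{|ik-\mu_j|^2}\le\frac{\pi^2}4 .
$$
The first bound uses $\sum_{l=1,3,\dots}a/(a^2+l^2)=\frac\pi4\tanh\frac{\pi a}2$.

Let $b'_X(k)$ be $b_X(k)$ with the close pairs omitted. By Cauchy–Schwarz,
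$$
\sum_kb'_X(k)\le\tfrac\pi2(1+\sqrt2)\,n\le4n .
$$
For $X=J$, at least $n$ values of $k$ lie in no close pair. One of them, say $k_*$, has $b_J(k_*)\le4$. Lemma 1 yields
$$
\|(ik_*-J)^{-1}\|\le16. \tag{6}
$$
For $X=L$, (4) gives $|ik-\mu_j|\ge k\sin(\pi/n)\ge2k/n$. A close pair therefore adds at most $2/|ik-\mu_j|\le n/k$ to $b_L(k)$. With $R_k=\|(ik-L)^{-1}\|$, we obtain
$$
\sum_kkR_k\le4(n^2+16n^2)=68n^2. \tag{7}
$$

*Step 3: harmonics of an eigenvector.* Let $Jx=\lambda x$ with $\|x\|=1$, and write $x_j=|x_j|e^{i\theta_j}$. Define
$$
x^{[k]}_j=|x_j|e^{ik\theta_j},\qquad v_k=(ik-L)^{-1}Kx^{[k]} .
$$
Since $x=v_1+\sigma(i-L)^{-1}x$, we have
$$
\|v_1-x\|_1\le\sigma,\qquad 1\le\|v_1\|+\sigma R_1. \tag{8}
$$

Put $g(s)=e^{Ls}K$. Let $\nu$ be the measure on triples $(l,j,s)$, $s\ge0$, with density $|g_{lj}(s)||x_j|$. Let $\nu_l$ be its restriction to a given $l$, and let $n_l$ be the mass of $\nu_l$. The column sums of $\Gamma$ give $\sum_ln_l\le\|x\|_1$. Set
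$$
\zeta=\operatorname{sgn}(g_{lj}(s))\,e^{i(\theta_j-\theta_l-s)},
$$
which has modulus one $\nu$-almost everywhere. Because $k$ is odd,
$$
(e^{Lt}v_k)_l=e^{ik(t+\theta_l)}\int_{s\ge t}\zeta^k\,d\nu_l. \tag{9}
$$
With $k=1$ and $t=0$, (8) becomes $\sum_l\big|\int\zeta\,d\nu_l-|x_l|\big|\le\sigma$. Together with $|\int\zeta\,d\nu_l|\le n_l$ and $\sum_ln_l\le\|x\|_1$, this implies
$$
\int(1-\operatorname{Re}\zeta)\,d\nu\le\sigma,\qquad\sum_l\big|n_l-|x_l|\big|\le2\sigma .
$$

For $|\zeta|=1$, the remainder $\epsilon_k=\zeta^k-1-k(\zeta-1)$ satisfies $|\epsilon_k|\le\binom k2|\zeta-1|^2=k(k-1)(1-\operatorname{Re}\zeta)$. Also,
$$
\int\zeta^kd\nu_l-|x_l|=\int\epsilon_k\,d\nu_l+k\Big(\int\zeta\,d\nu_l-|x_l|\Big)-(k-1)(n_l-|x_l|).
$$
Summing moduli over $l$ gives $\|v_k-x^{[k]}\|_1\le(k^2+2k-2)\sigma\le2k^2\sigma$. Since $(J-ik)v_k=K(v_k-x^{[k]})$, (5) shows that $\|(J-ik)v_k\|\le2k^2\sigma$. By (6),
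$$
\|v_{k_*}\|\le512n^2\sigma. \tag{10}
$$

*Step 4: comparing the harmonics.* The tail mass $m(t)=\nu\{s\ge t\}$ is continuous and nonincreasing. We have
$$
m(t)-k^2\sigma\le\|e^{Lt}v_k\|_1\le m(t),\qquad\int_t^\infty\|e^{Ls}v_k\|_1ds\le R_k\,m(t). \tag{11}
$$
The first two inequalities follow from (9) and $1-\operatorname{Re}\zeta^k\le k^2(1-\operatorname{Re}\zeta)$. The last follows from (5) and $\|e^{Lt}Kx^{[k]}\|\le m(t)$.

Write $m(t)=2\sigma h(t)^2$ with $h\ge0$. Wherever $h(t)\ge k$, (11) gives
$$
\|e^{Lt}v_1\|_1\le m(t)\le2\|e^{Lt}v_k\|_1 .
$$
We split the integral $\|v_1\|=\int_0^\infty\|e^{Lt}v_1\|_1dt$ into three parts.

- The times with $h\le1$ contribute at most $2\sigma R_1$, by (11) at the first such time.
- The times with $h\ge4n$ contribute at most $2\|v_{k_*}\|\le1024n^2\sigma$, by (10).
- For the rest, let $I_k=\{t:k\le h(t)\le3k\}$. Applying (11) at the first point of $I_k$ shows that $I_k$ contributes at most $36k^2\sigma R_k$. Suppose $1<h(t)<4n$, and let $k_0$ be the largest odd number not exceeding $h(t)$. Then $t\in I_{k_0-2j}$ for $0\le j\le(k_0-1)/3$. These are at least $k_0/3$ sets, so $\sum_{k:\,t\in I_k}1/k\ge1/3$. This part therefore contributes at most $108\sigma\sum_kkR_k$.

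With (7) and (8), we conclude that
$$
1\le111\sigma\sum_kkR_k+1024n^2\sigma\le8572\,n^2\sigma .\qquad∎
$$

### B. Proof of Theorem 1

*Linearization on a window.* For all $\tau,\eta>0$ there are $t_0\ge\tau$ and $m_0\in(0,1]$ with the following property. If $t\ge t_0$, and the uncertainties vanish before $t-\tau$ and are bounded by $m\le m_0$, then
$$
\Big|\pi(t)-V^0(t)-\int_0^\tau e^{Ls}\big(Ku_{\mathcal S}(t-s)+Du_{\mathcal K}(t-s)\big)ds\Big|\le\eta m\mathbf 1. \tag{12}
$$
Indeed, $z=\pi-V^0$ vanishes at $t-\tau$. With $\tilde R=R(V^0+u_{\mathcal S},\hat\kappa+u_{\mathcal K})$, it solves
$$
\dot z=\tilde Rz+\big(\tilde R-R(V^0,\hat\kappa)\big)V^0 .
$$
As $m\to0$ and $t\to\infty$, we have $\tilde R\to L$, and the last term is $Ku_{\mathcal S}+Du_{\mathcal K}+o(m)$, uniformly on the window. Grönwall's inequality gives (12).

*Propagation between states.* Let $g(s)=e^{Ls}K$. Draw an edge from state $j$ to state $l$ if $g_{lj}\not\equiv0$, and from parameter $\alpha$ to state $l$ if $(e^{Ls}D)_{l\alpha}\not\equiv0$. Put $\varepsilon_\alpha\equiv\delta$.

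By analyticity, the kernel of an edge has positive $L^1$ norm on $[0,1]$. Apply (12) with $\tau=1$ and a single uncertainty that follows the sign of this kernel. We obtain $c_1\in(0,1)$ and $t_1$ such that, for every edge $j\to l$, every $m\le1$ and $t_1\le t\le T$,
$$
\varepsilon_j\ge m\text{ on }[t-1,t]\quad\Longrightarrow\quad\varepsilon_l(t)\ge\Phi_l(\varepsilon)(t)\ge c_1m. \tag{13}
$$
Let $\mathcal I$ be the set of states on walks from a parameter to $A$. By (13), $\varepsilon_l\ge c_1^n\delta$ on $[t_1+n,T]$ for all $l\in\mathcal I$.

*An expanding loop.* Let $K'$ be $K$ with the columns outside $\mathcal I$ set to zero. For large $|s|$,
$$
e_A^{\mathsf T}(s-J)^{-1}D=\sum_{k\ge0}e_A^{\mathsf T}\big((s-L)^{-1}K\big)^k(s-L)^{-1}D .
$$
This is a sum over walks from a parameter to $A$, so it is unchanged when $K'$ replaces $K$. Hence $\lambda$ is an eigenvalue of $L+K'$.

The matrix $L-\gamma$ is Metzler and Hurwitz. The eigenvalue $\lambda-\gamma$ of $(L-\gamma)+K'$ violates the conclusion of Theorem 2. Therefore $\int_0^\infty e^{-\gamma s}|e^{Ls}K'|\,ds$ has spectral radius above one. For some $\tau>1$, so does
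$$
\Gamma'=\Big(\int_{1/\tau}^{\tau}e^{-\gamma s}|g_{lj}(s)|\,ds\Big)_{l,j\in\mathcal I}.
$$
Choose $v\ge0$ with $\Gamma'v=\rho(\Gamma')v$ and $\max_lv_l=1$.

*Growth.* Take $t_0,m_0$ from (12) for this $\tau$ and for $\eta=(\rho(\Gamma')-1)\min\{v_l:v_l>0\}$. Put
$$
t_2=\max\{t_0,\,t_1+n+\tau\},\qquad m(t)=\min\{c_1^n\delta e^{\gamma(t-t_2)},\,m_0\}.
$$
We claim that $\varepsilon_l(t)\ge m(t)v_l$ for $l\in\mathcal I$ and $t_2-\tau\le t\le T$. This holds up to time $t_2$. Suppose it holds up to $t-1/\tau$, where $t>t_2$, and let $v_l>0$. Set
$$
u_j(t-s)=m(t)e^{-\gamma s}v_j\operatorname{sgn}g_{lj}(s)\qquad(j\in\mathcal I,\ 1/\tau\le s\le\tau),
$$
and let the uncertainties vanish otherwise. This is admissible because $m(t)e^{-\gamma s}\le m(t-s)$. By (12),
$$
\varepsilon_l(t)\ge m(t)\big(\rho(\Gamma')v_l-\eta\big)\ge m(t)v_l .
$$
Induction in steps of $1/\tau$ proves the claim.

Finally, apply (13) along a path to $A$ from a state with $v_l=1$. This gives $\varepsilon_A(t)\ge c_1^nm(t-n)$ for $t_2+n\le t\le T$, as required. ∎

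## V. Matching Constructions

### A. Delay Lines

The next lemma is close to [14]. We include a short proof because we need a zero at the origin and a bound on the coefficients.

**Lemma 2.** *For every $N\ge1$ there are $x>0$ and a probability density $p(t)=e^{-t}\sum_{k=1}^{2N-1}p_kt^k/k!$ on $[0,\infty)$ such that*
$$
\int_0^\infty(t/x-1)^2p(t)\,dt\le5/N^2,\qquad\sum_k|p_k|\le2N16^N .
$$

*Proof.* The Laguerre polynomials $\ell_k(t)=(k+1)^{-1/2}\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}t^j/j!$ are orthonormal for $te^{-t}dt$. With $a_k=\sqrt{k(k+1)}$, they satisfy
$$
t\ell_k=-a_{k+1}\ell_{k+1}+(2k+2)\ell_k-a_k\ell_{k-1}.
$$
Put $P(x,t)=\sum_{k<N}(N-k)\ell_k(x)\ell_k(t)$. The recurrence gives
$$
(t-x)P=\sum_{k=1}^Na_k\big(\ell_k(x)\ell_{k-1}(t)-\ell_{k-1}(x)\ell_k(t)\big).
$$
In $L^2$ of the product measure, we thus have $\|(t-x)P\|^2=\frac23N(N+1)(N+2)$, while
$$
\|xP\|^2\ge4\sum_{k<N}(N-k)^2(k+1)^2=\tfrac2{15}N(N+1)(N+2)(N^2+2N+2).
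$$
The ratio is below $5/N^2$. So for some $x>0$, the density proportional to $tP(x,t)^2e^{-t}$ satisfies the first bound.

After normalization, the Laguerre coefficients of $P(x,\cdot)$ have modulus at most one. Its coefficients in the basis $t^j/j!$ therefore have total modulus at most $2^{N+1}$. The product of $t$ with two basis elements of degree below $N$ is a basis element times a factor of at most $2N4^{N-1}$. This gives the second bound. ∎

**Lemma 3.** *Let $\lambda=-\sigma+i\omega$ with $\sigma,\omega>0$, and put $q=\max\{1,\omega/\sigma\}$ and $N=\lceil30\sqrt q\rceil$. There is a Markov chain with transient states $X_-,X_+,X_1,\dots,X_{2N-1}$ and an absorbing state $O$ with the following property. Let $M$ be its transposed generator on the transient states, and let $f=e_{X_+}-e_{X_-}$. For some $\beta>0$, the kernel $g(t)=\beta e_{X_1}^{\mathsf T}e^{Mt}f$ satisfies*
$$
\hat g(\lambda)=1,\qquad\|g\|_1<1 .
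$$
*If $q$ is sufficiently large, then also*
$$
\frac{\|g\|_1}{1-\|g\|_1}\le\frac32\,\Big|\frac{\hat g(i\omega)}{1-\hat g(i\omega)}\Big|. \tag{14}
$$

*Proof.* Let $\tau$ be a random variable with density $xp(xt)$, so that $\mathbb E(\tau-1)^2\le5/N^2$. For $0\le\xi\le3\pi/2$,
$$
\mathbb E\cos\xi(\tau-1)\ge1-56/N^2\ge1-1/(16q).
$$
Hence $\mathbb E\sin\xi\tau$ is positive at $\xi=\pi/2$ and negative at $\xi=3\pi/2$. Fix a zero $\xi$ in between. Then $\eta=-\mathbb Ee^{-i\xi\tau}$ is real, and $-\eta\cos\xi=\mathbb E\cos\xi(\tau-1)$. It follows that $1-1/(16q)\le\eta\le1$.

Let $g(t)$ be $-e^{-\sigma t}/\eta$ times the density of $\xi\tau/\omega$. Then $\hat g(\lambda)=1$ and $\|g\|_1=\mu/\eta$, where
$$
\mu=\mathbb Ee^{-\sigma\xi\tau/\omega}\le\mathbb P(\tau<\tfrac12)+e^{-1/(2q)}\le\frac{20}{N^2}+1-\frac3{8q}\le1-\frac1{3q}.
$$
Thus $\eta-\mu\ge\frac{13}{16}(1-\mu)>0$. This proves $\|g\|_1<1$ and bounds the left side of (14) by $\frac{16}{13}(1-\mu)^{-1}$.

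Also, $|1-\hat g(i\omega)|=|\hat g(\lambda)-\hat g(i\omega)|\le(1-\mu)/\eta$. The modulus on the right of (14) is therefore at least $\eta/(1-\mu)-1$. Both $\eta$ and $\mu$ tend to one as $q\to\infty$, and (14) follows.

It remains to realize $g$. With $r=\sigma+x\omega/\xi$, Lemma 2 gives
$$
\hat g(s)=\sum_{k=1}^{2N-1}c_k\Big(\frac r{s+r}\Big)^{k+1},\qquad c:=\sum_k|c_k|\le4N16^N. \tag{15}
$$
The chain has the following transitions.

- $X_k\to X_{k-1}$ at rate $r$, where $X_0=O$.
- $X_\pm\to X_k$ at rate $r\max\{\pm c_k,0\}/(2c)$ for $k\ge1$, and $X_\pm\to O$ at the rate that brings these to a total of $r/2$.
- $X_-\to X_+$ at rate $r/2$.

The chain is acyclic, so $M$ is Hurwitz. Moreover, $Mf=-rf+\frac r{2c}\sum_kc_ke_{X_k}$. Hence $e_{X_1}^{\mathsf T}(s-M)^{-1}f=\hat g(s)/(2cr)$, and we take $\beta=2cr$. ∎

Put $G=\beta fe_{X_1}^{\mathsf T}$. Since $\hat g(\lambda)=1$, the vector $(\lambda-M)^{-1}f$ is an eigenvector of $M+G$ for $\lambda$.

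### B. Extensions of Stable Models

**Theorem 3.** *Consider an AN with $d$ states and constant nominal parameters, started at a stable positive equilibrium. Suppose the eigenvalues of $J$ on $\mathcal H$ have quality factors at most $q$, where $q\ge1$. Then the AN has a certifiable extension with at most $33d\sqrt q$ states.*

*Proof.* We store the deviation from equilibrium in delay lines and let the original states follow this copy. Here $F,J,L,\mathcal H$ refer to the original network.

*Linear part.* The range of $J$ lies in $\mathcal H$, and $J$ is invertible there. So $\mathbb R^d=\mathcal H\oplus\ker J$; let $\Pi$ be the associated projection onto $\mathcal H$. By the real Schur form, $\Pi y$ has coordinates $y_a$, each real or complex, in which $J$ sends $y_a$ to $\lambda_ay_a$ plus a real-linear function of the $y_b$ with $b>a$. We take $\operatorname{Im}\lambda_a\ge0$.

For non-real $\lambda_a$, take the delay line of Lemma 3, with matrices $M_a,G_a$ and eigenvector $x_a$. For real $\lambda_a$, take one state that exits to $O$ at rate $-\lambda_a$, so that $M_a=\lambda_a$, $G_a=0$ and $x_a=1$. All blocks share the state $O$. Let $\mathcal Z$ be the set of their other states. A delay line has at most $63\sqrt q$ states and serves two dimensions of $\mathcal H$. The total number of states is thus at most $d+1+32(d-1)\sqrt q\le33d\sqrt q$.

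Let $M,G$ be the block diagonal sums, and put $Ey=(\operatorname{Re}(y_ax_a))_a$. Each $y_a$ can be recovered from its block, since an eigenvector for a non-real eigenvalue has independent real and imaginary parts. Hence there are a strictly block triangular matrix $U$ and a matrix $W$ with
$$
EJ=(M+G+U)E,\qquad WE=\Pi .
$$

*Reactions.* Let $\Lambda,\Omega$ be large constants. The new states start at $Z^*=\Omega(-M)^{-1}\mathbf 1>0$ on $\mathcal Z$ and at $Z^*_O=\Omega^2$. Write $y=V-V^*$, and $z=Z-Z^*$ on $\mathcal Z$. Define
$$
\chi_j=Z_j^*+(\sin Ey)_j\quad(j\in\mathcal Z),\qquad\chi_O=\Omega^2-\mathbf 1^{\mathsf T}\sin Ey .
$$
For large $\Omega$ these functions are positive everywhere. Put $h_j=Z_j/\chi_j$ for $j\in\mathcal Z\cup\{O\}$, and
$$
\varphi=\operatorname{diag}(\cos Ey)\,EF(V,\kappa)+Uz-(M+G+U)\sin Ey,
$$
$$
w=W(z-\sin Ey)-(1-\Pi)y .
$$
At the equilibrium,
$$
\varphi=0,\quad\partial_y\varphi=0,\quad\partial_z\varphi=U,\quad w=0,\quad\partial_yw=-1. \tag{16}
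$$

Write $\varphi_j=\sum_\alpha\kappa_\alpha\varphi_{j\alpha}(y,z)$, including a constant term with $\kappa_0=1$. Let $\varphi^*_{j\alpha}$ be the equilibrium values, and set
$$
\psi_j=\sum_\alpha\kappa_\alpha\big(1+|\varphi_{j\alpha}^*|+(\varphi_{j\alpha}-\varphi^*_{j\alpha})^2\big).
$$
Then $\psi_j\ge|\varphi_j|$, and $\psi_j$ has zero gradient in $(y,z)$ at the equilibrium.

The extension consists of the original reactions, the constant-rate transitions of the blocks, and the following single-transition reactions.

| For each | Transition | Flux |
|---|---|---|
| $j\in\mathcal Z$ | $O\to j$ | $(\Omega+\psi_j+\varphi_j)\,h_O$ |
| $j\in\mathcal Z$ | $j\to O$ | $\psi_jh_j$ |
| delay line | $X_\mp\to X_\pm$ | $\frac\beta4(1\pm z_{X_1})^2h_{X_\mp}$ |
| $A\in\mathcal S$ | $O\to A$ | $\Lambda V_A\exp(w_A/V_A^*)\,h_O$ |
| $A\in\mathcal S$ | $A\to O$ | $\Lambda V_A$ |

Each flux is nonnegative, analytic and affine in $\kappa$, and vanishes when its source is empty.

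*Exactness.* Let $V$ solve the original model under any uncertainty, so that $y\in\mathcal H$. Put $Z_j=\chi_j(y)$ for all new states. Then $h_j=1$, $w=0$ and $z=\sin Ey$. The last two rows of the table cancel. The drift on $\mathcal Z$ is
$$
MZ+\Omega\mathbf 1+Gz+\varphi=\operatorname{diag}(\cos Ey)\,EF=\tfrac{d}{dt}\sin Ey .
$$
The equation for $O$ follows from conservation of mass. By uniqueness, $(V,Z)$ is the solution of the new network. In particular, its starting point is an equilibrium.

*Gains.* We check the hypotheses of Proposition 1 for the new network as $\Omega\to\infty$. Its transitions span the zero-sum vectors, which we parametrize by omitting $O$. At the equilibrium, the transition rates from the first four rows are $O(1/\Omega)$. On the zero-sum vectors, the new frozen generator therefore tends to the Hurwitz matrix $\operatorname{diag}(L-\Lambda,M)$.

A flux $\theta h_j$ has transition rate $\theta/\chi_j$. Its coefficient in $\bar\Gamma$ is the modulus of
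$$
Z_j^*\,\partial(\theta/\chi_j)=\partial\theta-\theta\,\partial\chi_j/Z_j^*,
$$
which tends to $\partial\theta$. No transition rate depends on $Z_O$, so $O$ can be omitted when computing $\rho(\bar\Gamma)$.

By (16), the added reactions contribute nothing to the columns in $\mathcal S$ in the limit. The original reactions then affect only rows in $\mathcal S$. Since $U$ is strictly block triangular, the limit of $\bar\Gamma$ is block triangular. Its diagonal blocks are as follows.

- The block of $\mathcal S$ is $O(1/\Lambda)$, because $e^{Lt}$ is column stochastic.
- The block of a real eigenvalue is zero.
- The block of a delay line has one nonzero column, that of $X_1$. The two reactions in the third row each contribute $\|g\|_1/2$ to its diagonal entry. Its spectral radius is $\|g\|_1<1$.

Choosing first $\Lambda$ and then $\Omega$ large gives $\rho(\bar\Gamma)<1$, and Proposition 1 applies. ∎

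**Corollary 1.** *For $q\ge1$, the least number $n(q)$ of states of a certifiable extension of the SIRS model (1) satisfies*
$$
\sqrt q/100\le n(q)\le99\sqrt q .
$$

*Proof.* By (2), state $I$ has a mode of quality factor $q$ in every extension. Apply Theorems 1 and 3. ∎

### C. Mass-Action Networks with Tight Bounds

The quadratic order does not depend on the unusual rate functions used above.

**Theorem 4.** *For every sufficiently large $q$ there is a mass-action AN with $O(\sqrt q)$ states, one uncertain parameter and at most three reactants per reaction, started at a stable positive equilibrium, with a state $A$ such that:*

*i) $A$ has a mode of quality factor at least $q$;*

*ii) for all sufficiently small $\delta$ there is a constant certificate $\varepsilon=O(\delta)$ on $[0,\infty)$ with $\varepsilon_A\le2\sup_{t\ge0}\mathcal E_A(t)$.*

*Proof.* Take the chain of Lemma 3 for $\lambda=-1+i\omega$ with $\omega=2q$, and delete any states unreachable from $X_-$. Add the transition $O\to X_-$ at rate $1/\Omega$. The equilibrium with $V_O^*=\Omega$ has unit inflow into $X_-$, and its other concentrations do not depend on $\Omega$. The flux from $X_-$ to $X_+$ is $1/2$. For $A=X_1$, the concentration $v=V_A^*$ lies in $(0,1/r]$.

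We close the loop through a cascade of amplifiers. Since $2\beta v\le4c$, (15) provides an integer $1\le m=O(\sqrt q)$ and a number $\theta\in(0,3/2]$ with $\theta^m=2\beta v$. Put $Y_0=A$. For $1\le l\le m$, add states $Y_l,\bar Y_l$ with concentrations $1$ and $\theta/(2-\theta)$, and the reactions
$$
\bar Y_l+2Y_{l-1}\xrightarrow{\ \Lambda(1-\theta/2)/(V^*_{Y_{l-1}})^2\ }Y_l+2Y_{l-1},\qquad Y_l\xrightarrow{\ \Lambda\theta/2\ }\bar Y_l .
$$
Replace $X_-\to X_+$ by
$$
X_-+Y_m\xrightarrow{\ \kappa r/2\ }X_++Y_m,\qquad\kappa=1+u .
$$
Catalysts keep their state in these reactions. The stated concentrations form a positive equilibrium.

The space $\mathcal H$ consists of the vectors with zero sum on the chain and on each pair. On it, $L$ acts as $-\Lambda$ on each pair and as $M_\Omega=M-\Omega^{-1}e_{X_-}\mathbf 1^{\mathsf T}$ on the chain. For large $\Omega$ this is Hurwitz, and $g_\Omega(t)=\beta e_A^{\mathsf T}e^{M_\Omega t}f$ tends to $g$ in $L^1$.

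Let $\zeta_l$ be the deviation of $Y_l$ divided by $V_{Y_l}^*$. To first order,
$$
\dot\zeta_l=-\Lambda\zeta_l+\Lambda\theta\zeta_{l-1}\quad(1\le l\le m),\qquad\zeta_0=\theta^{-m}g_\Omega*(\zeta_m+u).
$$
Only $Y_0,\dots,Y_m$ have nonzero columns in $\bar\Gamma$, and each of them influences one transition. On these states, $\bar\Gamma$ is a cycle whose entries have product $\|g_\Omega\|_1$. For large $\Omega$ this is below one, so Proposition 1 applies, and
$$
\big((1-\bar\Gamma)^{-1}\bar b\big)_A=\frac1{2\beta}\,\frac{\|g_\Omega\|_1}{1-\|g_\Omega\|_1}. \tag{17}
$$

The transfer function from $u$ to $A$ is
$$
H(s)=\frac1{2\beta}\,\frac{\hat g_\Omega(s)}{1-(1+s/\Lambda)^{-m}\hat g_\Omega(s)} .
$$
As $\Omega,\Lambda\to\infty$, the last denominator tends to $1-\hat g$ uniformly near its isolated zero $\lambda$, while $\hat g_\Omega$ stays away from zero there. By Hurwitz's theorem, a pole of $H$ tends to $\lambda$. This proves i).

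Linearizing on arbitrarily long finite intervals gives
$$
\liminf_{\delta\to0}\ \delta^{-1}\sup_t\mathcal E_A(t)\ge\int_0^\infty|e_A^{\mathsf T}e^{Jt}D|\,dt\ge|H(i\omega)| .
$$
By (14), the value (17) is below $\frac74|H(i\omega)|$ for large $\Omega,\Lambda$. Proposition 1 with small $\eta$ now proves ii). ∎

## VI. Discussion

Theorem 4 quantifies the advantage over differential inequalities that [1] anticipates. Suppose a bounded polytope $\{x\in\mathcal H:Px\le\mathbf 1\}$ with $m$ facets is invariant for the linearized model. Then $PJ=XP$ on $\mathcal H$ for a Metzler matrix $X$ of size $m$ with $X\mathbf 1\le0$ [4]. By (4), a mode of quality factor $q$ forces $m\ge\pi q$. The $n$-state networks of Theorem 4 therefore need at least order $n^2$ facets. For large $n$, their linearizations have no invariant box in any linear coordinates, yet decoupling bounds them for all time. Theorem 1 shows that this advantage is never more than quadratic.

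The results have limitations. The constant $10^4$ is not optimized, and for three states Theorem 1 applies only to very weak damping. The constructions need $\delta$ below a threshold that depends on the network. This threshold may be very small, since the delay lines rely on cancellation among coefficients that we bound only by $2^{O(\sqrt q)}$. In Theorem 3 the ratio $\varepsilon/\delta$ also depends on the model, and we do not claim that the factor $d$ is optimal. Finally, we do not cover time-varying nominal parameters. These allow rotating coordinates, and time-varying designs are known to remove the corresponding obstacle for interval observers [6].

## VII. Conclusion

For constant nominal parameters, a positive equilibrium and small uncertainty, the largest quality factor that decoupling can certify with $n$ states is of order $n^2$. No rewriting of the reactions exceeds this order, and mass-action networks attain it. Any model started at a stable positive equilibrium can be made certifiable by adding states. For a fixed model size, the worst-case number of states is of the order of the square root of the quality factor.
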